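\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Uncorrelated on Which Scale?\\ From the Variance of the Treatment Effect to Sharp Bounds on Harm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{variance of the treatment effect} (VTE) is identified when the potential outcomes are uncorrelated given the covariates. This assumption depends on the scale on which the outcome is recorded, and we ask what it implies when it is required to survive a change of scale. Imposing it on finitely many scales leaves the fraction $q$ of harmed units essentially unrestricted. Imposing it on any open set of shifted Box--Cox scales identifies the whole distribution of the absolute treatment effect, but still not $q$. Our main result determines the exact set of possible pairs $(p,q)$ in this case, where $p$ is the identifiable fraction that would be harmed under conditional independence. The boundary comes from a linear differential equation with an advanced and a delayed term, and it is attained when the treatment harms exactly the units whose effects are small. In particular, $|q-p|\le 1/4$ and $q\le\lambda_*p$ with $\lambda_*=\min_{w>0}(2\cosh w-1)/w\approx2.0734$, and both constants are optimal. We also give the identified set of $q$ for every observed distribution.
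\end{abstract}

\section{Introduction}

A treatment that helps on average may still hurt many of the people who receive it. Measuring this risk requires the joint distribution of the two potential outcomes, which no experiment reveals. Any such measurement therefore rests on an assumption about how the potential outcomes depend on each other.

\citet{XM} measure the risk by the \emph{variance of the treatment effect} (VTE). They identify it by assuming that the potential outcomes are \emph{uncorrelated} given the covariates, and they point out that this asks for less than independence.

Unlike independence, however, zero correlation is tied to a scale. The response to a vaccine may be reported as an antibody concentration, as its logarithm, or as a percentile, and the assumption can hold for one of these and fail for the others. The usual argument for it, that the covariates capture the shared risk factors, does not single out a scale. An analyst who accepts that argument should be willing to use the VTE formula on all of them. What has this analyst assumed? Is it independence after all, and if not, how many people can the treatment harm?

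In this paper, we answer these questions. The analyst has assumed that the \emph{unordered} pair of potential outcomes is distributed as under independence. This link is due to \citet{KLW}, and we show that it already follows from an arbitrarily small two-parameter family of scales, though from no finite family. The size of the individual effect is then identified, while its sign is not.

Our main contribution is to determine how much freedom remains in the sign. We compare the harm rate $q$ with its value $p$ under conditional independence, and we find the exact region of attainable pairs $(p,q)$, with an extremal population for every boundary point. For instance, $p=1\%$ guarantees $q<2.08\%$, whereas uncorrelatedness on finitely many scales allows $q$ to exceed $14\%$ at essentially the same $p$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} defines the causal parameters. Section~\ref{sec:id} shows what is identified, and Section~\ref{sec:bounds} presents the sharp bounds. Estimation and worked examples follow in Sections~\ref{sec:est} and~\ref{sec:examples}. The proofs are collected in Appendix~\ref{sec:proofs}.

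\section{Related Works}\label{sec:related}

\paragraph{Moments of the Treatment Effect} Besides \citet{XM}, \citet{KT} identify moments of the effect under a monotonicity assumption, and \citet{BHY} use the conditional correlation of the potential outcomes as a sensitivity parameter. These correlations refer to one chosen scale. The idea of asking when an identifying assumption survives all monotone transformations comes from \citet{RS}, who asked it of parallel trends.

\paragraph{Invariant Correlation} The closest mathematical work is \citet{KLW}. They prove that two variables are uncorrelated after every common transformation if and only if they are \emph{quasi-independent}, meaning that their symmetrized law equals the symmetrized product of the marginals. They also treat increasing transformations and give dependent examples. We take this characterization as the starting point, and we determine how far quasi-independence can move the probability that one variable exceeds the other.

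\paragraph{Bounds on the Harm Rate} Sharp bounds from the marginals alone are known for continuous \citep{Makarov,FP}, ordinal \citep{LDD} and binary outcomes \citep{Kallus}. The harm rate can differ greatly from its value under independence, which is known as Hand's paradox \citep{Hand,Fay}. \citet{EJ} propose the covariate-adjusted version of the latter value as a proxy for the former, and note that the two agree under conditional independence. \citet{MR} show that standard notions of positive dependence do not even fix the direction of the discrepancy. To our knowledge, no bound was available under scale-free uncorrelatedness.

\paragraph{Tournaments} With equal continuous marginals, a quasi-independent law is a continuum version of a regular tournament, and the harm rate counts its upsets. Upsets in tournaments with given scores were studied by \citet{Ryser} and \citet{Fulkerson}, and the values $1/4$ and $3/4$ in this special case are essentially classical. The example that attains them is the carousel tournament \citep{Coregliano}. Our problem has two different, unknown marginals, and we optimize over both. The extremal marginals turn out to be the left and right Perron eigenfunctions of a tournament, the objects used for ranking by \citet{Kendall}.

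\section{Problem Setting}\label{sec:setting}

Let $X$ be a covariate, $A\in\{0,1\}$ the treatment, and $Y^{(0)},Y^{(1)}\in[-R,R]$ the potential outcomes, with larger values preferred. We observe $(X,A,Y)$ with $Y=Y^{(A)}$, and we write $\Delta=Y^{(1)}-Y^{(0)}$. Let $P_a(\cdot|x)$ be the law of $Y^{(a)}$ given $X=x$. The \emph{reference pair} $(Z^{(0)},Z^{(1)})$ has these conditional laws and is independent given $X$. Examples on other bounded intervals are understood to be rescaled to $[-R,R]$.

\paragraph{VTE on a Scale} A \emph{scale} is a continuous, strictly increasing function $h:[-R,R]\to\RR$.

\begin{definition}
Let $\mathrm{VTE}_h=\Var[h(Y^{(1)})-h(Y^{(0)})]$. The potential outcomes are \emph{uncorrelated on the scale $h$} if $\Cov[h(Y^{(0)}),h(Y^{(1)})\mid X]=0$ almost surely.
\end{definition}

Expanding the square gives
\[
\mathrm{VTE}_h=\Var[h(Z^{(1)})-h(Z^{(0)})]-2\,\E\,\Cov[h(Y^{(0)}),h(Y^{(1)})\mid X].
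\]
The first term is the identification formula of \citet{XM} applied to $h(Y)$, and their assumption removes the second.

\paragraph{Harm Rate} Ties count one half throughout, as is usual for rank statistics.

\begin{definition}
With $\omega(y,y')=\one\{y<y'\}+\frac12\one\{y=y'\}$, the \emph{harm rate} $q$ and the \emph{Mann--Whitney parameter} $p$ are
\[
q=\E\,\omega(Y^{(1)},Y^{(0)}),\qquad p=\E\,\omega(Z^{(1)},Z^{(0)}).
\]
\end{definition}

Neither depends on the scale, and exchanging the two arms turns $(p,q)$ into $(1-p,1-q)$.

\paragraph{Motivating Example} Take no covariates, and let $Y^{(0)}\sim\mathrm{Unif}[0,1]$ and $\xi\sim\mathrm{Unif}[0,1/2]$ be independent. Consider
\begin{align*}
\text{Case 1:}&\quad Y^{(1)}\sim\mathrm{Unif}[0,1]\text{ independent of }Y^{(0)},\\
\text{Case 2:}&\quad Y^{(1)}=Y^{(0)}-\xi \pmod 1,\\
\text{Case 3:}&\quad Y^{(1)}=Y^{(0)}+\xi \pmod 1.
\end{align*}
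All three have uniform marginals, so $p=1/2$. In Cases 2 and 3 the joint density equals $2$ on one half of the square and $0$ on its mirror image in the diagonal. Hence every symmetric function of the pair has the same mean as in Case 1. The potential outcomes are thus uncorrelated on every scale, and the three cases share every $\mathrm{VTE}_h$.

Yet the harm rates are $1/2$, $3/4$ and $1/4$, and the third moments of $\Delta$ are $0$, $1/16$ and $-1/16$. So the scale-free assumption falls short of independence in a way that matters for risk.

\section{Identification}\label{sec:id}

We make the standard assumption on treatment assignment.

\begin{assum}[Ignorability and overlap]\label{as:ign}
The pair $(Y^{(0)},Y^{(1)})$ is independent of $A$ given $X$, and $0<\PP(A=1|X)<1$ almost surely.
\end{assum}

Under Assumption~\ref{as:ign}, $P_a(\cdot|x)$ is the law of $Y$ given $A=a$ and $X=x$. The law of $(X,Z^{(0)},Z^{(1)})$ is then identified, and so is $p$.

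One might hope that uncorrelatedness on a few familiar scales keeps $q$ close to $p$. It does not.

\begin{thm}\label{thm:finite}
Let $h_1,\dots,h_m$ be scales, let $\varepsilon\in(0,1)$, and let $(p^*,q^*)$ be the parameters of any population without covariates. There is a population without covariates that is uncorrelated on every $h_j$ and has $|p-p^*|\le\varepsilon$ and $|q-q^*|\le\varepsilon$.
\end{thm}

For example, let $Y^{(0)}\sim\mathrm{Unif}[0,1]$, with $Y^{(1)}=Y^{(0)}-\delta$ if $Y^{(0)}>1-s$ and $Y^{(1)}=Y^{(0)}+1$ otherwise. Then $q^*=s$, and $p^*\to s^2/2$ as $\delta\downarrow0$. With finitely many scales, $q$ can therefore approach $\sqrt{2p}$ for any $p\le1/2$. We turn to the assumption that has no preferred scale.

\begin{assum}[Scale-free uncorrelatedness]\label{as:free}
The potential outcomes are uncorrelated on every scale.
\end{assum}

This looks like a great deal to ask. However, it already follows from a small perturbation of the two parameters in the transformation of \citet{BC}.

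\begin{thm}\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[(a)] The potential outcomes are uncorrelated on the scales $h_{\theta,c}(y)=((y+c)^\theta-1)/\theta$ for all $(\theta,c)$ in some nonempty open subset of $(\RR\setminus\{0\})\times(R,\infty)$.
\item[(b)] Assumption~\ref{as:free} holds.
\item[(c)] Given $X$, the unordered pairs $\{Y^{(0)},Y^{(1)}\}$ and $\{Z^{(0)},Z^{(1)}\}$ have the same law. That is, for almost every $x$, the conditional law $P$ of $(Y^{(1)},Y^{(0)})$ and its transpose $P^\top$ satisfy
\begin{equation}\label{eq:qi}
P+P^\top=P_1\otimes P_0+P_0\otimes P_1 .
\end{equation}
\end{enumerate}
\end{thm}

Equation~\eqref{eq:qi} is quasi-independence. The equivalence of (b) and (c) is the conditional form of the theorem of \citet{KLW}, and what we add is (a).

\begin{remark}
Under Assumptions~\ref{as:ign} and~\ref{as:free}, the mean of any symmetric function of the potential outcomes is identified. This covers the law of $|\Delta|$ and all even raw moments of $\Delta$. It also covers the expected loss $\E(-\Delta)_+=(\E|\Delta|-\E\Delta)/2$. The total amount of harm is thus known, while the number of units who share it is not.
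\end{remark}

\section{Sharp Bounds}\label{sec:bounds}

We first introduce the distributions that describe the extremal populations. We then bound $q$ in terms of $p$, and finally in terms of the full observed distribution.

\subsection{Preliminary}

Define
\[
K(t,s)=\one\{t<s<t+1\}+\one\{s<t-1\},\qquad \lambda_*=\min_{w>0}\frac{2\cosh w-1}{w}\approx2.0734 .
\]
Since $K(t,s)+K(s,t)=1$ almost everywhere, $K$ is a tournament on the real line. We restrict it to an interval $[0,L]$.

\begin{prop}\label{prop:profile}
For every $L>1$ there is a unique pair $(\lambda_L,\varphi_L)$ such that $\lambda_L>0$, $\varphi_L$ is the distribution function of a law on $[0,L]$ with a continuous density, and
\begin{equation}\label{eq:delay}
\lambda_L\varphi_L'(t)=\varphi_L(t+1)-\varphi_L(t)+\varphi_L(t-1),\qquad 0\le t\le L.
\end{equation}
The density $f_L=\varphi_L'$ is strictly positive on $[0,L]$. Moreover, $\lambda_L$ is nondecreasing in $L$ and tends to $\lambda_*$ as $L\to\infty$.
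\end{prop}

The right side of \eqref{eq:delay} is $\int_0^LK(t,s)f_L(s)\,ds$, so $\lambda_L$ is the Perron eigenvalue of the tournament. We set
\[
c_L=\int_0^1\varphi_L(t)\,dt,\qquad B(p)=\inf_{L>1}\,(\lambda_Lp+c_L).
\]
For $L=2$ the solution is $\varphi_2(t)=t/2$ on $[0,2]$, with $\lambda_2=1$ and $c_2=1/4$.

\subsection{Bounds from the Mann--Whitney Parameter}

The following is our main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:free},
\begin{equation}\label{eq:region}
1-B(1-p)\le q\le B(p).
\end{equation}
Conversely, every $(p,q)\in[0,1]^2$ satisfying \eqref{eq:region} arises from a population without covariates that satisfies Assumption~\ref{as:free}.

The upper boundary is attained as follows. For $L>1$, let $g_L(t)=f_L(L-t)$, and let $(Y^{(1)},Y^{(0)})$ have density
\begin{equation}\label{eq:extremal}
K(t,s)\,\big[f_L(t)g_L(s)+g_L(t)f_L(s)\big],\qquad (t,s)\in[0,L]^2 .
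\end{equation}
This population satisfies Assumption~\ref{as:free} and has $q=B(p)=\lambda_Lp+c_L$. As $L$ varies, its parameter $p$ takes every value in $(0,1)$.
\end{thm}

In the population \eqref{eq:extremal}, a unit is harmed exactly when $|\Delta|<1$. Since the expected loss is fixed, it is natural that the worst case divides it into many small losses. The difficulty is to find the marginals for which this can be done, and to show that no other marginals do better. The case $L=2$ is Case 2 of the motivating example.

\begin{cor}\label{cor:const}
Under Assumption~\ref{as:free}, $|q-p|\le1/4$ and $q\le\lambda_*p$. Neither constant can be lowered.
\end{cor}

In particular, $p<1/4$ guarantees that the harmed units are a minority. With finitely many scales, they can be a majority for $p$ arbitrarily close to $1/8$.

\begin{remark}\label{rem:robust}
The bounds do not need the covariances to vanish exactly. Suppose that, for almost every $x$, we have $|\Cov[h(Y^{(0)}),h(Y^{(1)})\mid X=x]|\le\gamma$ for all nondecreasing $h$ with values in $[0,1]$. Then $q\le\lambda_Lp+c_L+(9L+8)\gamma$ for every $L>1$. We have not optimized the last coefficient.
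\end{remark}

\subsection{Bounds from the Conditional Marginals}

Theorem~\ref{thm:main} is the best possible statement in terms of $p$. The data also reveal $P_0(\cdot|x)$ and $P_1(\cdot|x)$, which can narrow the interval. For a bounded measurable \emph{score} $\sigma(x,y)$, let $N_\sigma=\sigma(X,Z^{(0)})-\sigma(X,Z^{(1)})$.

\begin{thm}\label{thm:marg}
Under Assumptions~\ref{as:ign} and~\ref{as:free}, the identified set of $q$ is an interval $[\underline q,\overline q]$, where
\begin{equation}\label{eq:dual}
\overline q=\inf_\sigma\Big\{\E(N_\sigma)_++\PP(N_\sigma=0)+\PP\big(N_\sigma(Z^{(0)}-Z^{(1)})<0\big)\Big\}-\tfrac12\PP(Z^{(0)}=Z^{(1)}),
\end{equation}
and the infimum is over integer-valued scores. The same formula with the arms exchanged gives $1-\underline q$.

Suppose in addition that, for almost every $x$, both conditional laws are continuous and the likelihood ratio $dP_1/d(P_0+P_1)$ is nondecreasing in $y$. Then
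\begin{equation}\label{eq:thresholds}
\overline q=\inf\ \E\Big[\sum_{i=1}^kF_iG_i+\sum_{i=0}^k(F_{i+1}-F_i)(G_i-G_{i+1})\Big].
\end{equation}
Here the infimum is over $k\ge1$ and measurable thresholds $t_1(x)\le\dots\le t_k(x)$, with
\[
F_i=\PP(Y\le t_i(X)\mid A=1,X),\qquad G_i=\PP(Y>t_i(X)\mid A=0,X),
\]
and $(F_0,G_0)=(0,1)$, $(F_{k+1},G_{k+1})=(1,0)$.
\end{thm}

The second part covers the case of most practical interest, the largest possible harm from a treatment that looks beneficial. A single threshold gives $F_1+G_1-F_1G_1$, which already improves on the assumption-free bound $F_1+G_1$ of \citet{Makarov}.

\section{Estimation}\label{sec:est}

The interval \eqref{eq:region} depends on the data only through $p$, for which \citet{EJ} give matching and efficient estimators. Their errors transfer directly. Indeed, $B$ is an infimum of affine functions with slopes in $(0,\lambda_*]$, so it is concave, nondecreasing and $\lambda_*$-Lipschitz. Any estimator $\hat p\in[0,1]$ therefore gives both endpoints with error at most $\lambda_*|\hat p-p|$. Likewise, if $[p_-,p_+]$ is a confidence interval for $p$, then
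\[
\big[\,1-B(1-p_-),\ B(p_+)\,\big]
\]
covers $q$ with at least the same probability.

The function $B$ is universal and needs to be tabulated only once. For rational $L$, cutting $[0,L]$ into equal pieces turns \eqref{eq:delay} into a finite linear system of ordinary differential equations. Every value of $L$ gives a valid bound.

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} compares our bounds with two baselines: the sharp bounds with no assumption on dependence \citep{Makarov,FP}, and the value $p$ under independence. All entries are computed analytically.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
Setting & No assumption & Independence & Assumption~\ref{as:free}\\\hline
Equal marginals & $[0,1]$ & $1/2$ & $[1/4,\,3/4]$\\
Uniform shift & $[0,\varepsilon]$ & $\varepsilon^2/2$ & $[\varepsilon^2/4,\,3\varepsilon^2/4]$\\
Synthetic design & $[0.148,\,0.852]$ & $1/2$ & contained in $[1/4,\,3/4]$
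\end{tabular}
\caption{Possible values of the harm rate.}\label{tab:examples}
\end{table}

\paragraph{Equal Marginals} Let $P_0=P_1$ be continuous. Corollary~\ref{cor:const} gives the bounds, and Cases 2 and 3 attain them after a quantile transformation.

\paragraph{Uniform Shift} Let $Y^{(0)}\sim\mathrm{Unif}[0,1]$ and $Y^{(1)}\sim\mathrm{Unif}[1-\varepsilon,2-\varepsilon]$ with $0<\varepsilon<1$. Harm requires both outcomes to lie in $I=[1-\varepsilon,1]$. Since $Y^{(1)}$ is never below $I$ and $Y^{(0)}$ is never above it, \eqref{eq:qi} forces the joint law to be the product law outside $I\times I$. What remains is a quasi-independent law with uniform marginals and mass $\varepsilon^2$, to which the first row applies. The worst case drops from order $\varepsilon$ to order $\varepsilon^2$.

\paragraph{Synthetic Design} In the simulation of \citet{XM}, the conditional laws are normal with unit variance, and their means differ by $X_1\sim\mathcal N(0,1)$. Theorem~\ref{thm:main} applies after a bounded increasing transformation, and $p=1/2$ by symmetry. Without assumptions, the upper bound is $\E\min\{1,2\Phi(-X_1/2)\}=1/2+\arctan(2)/\pi$, where $\Phi$ is the standard normal distribution function.

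\section{Conclusion}

We have described what the assumption behind the VTE says about individual effects. On finitely many scales it says essentially nothing about how many units are harmed. On an open set of Box--Cox scales it determines the distribution of the size of the effect, and it confines the harm rate to a region that we have found exactly. Like the original assumption, the scale-free version cannot be tested, so these results state its consequences and give no evidence that it holds.

Two problems remain open. The first is the sharp inequality for the skewness of the effect, which the motivating example shows to be unidentified. The second is the exact region when ties are not counted as one half, where the argument of Appendix~\ref{sec:ineq} does not apply.

\newpage
\appendix

\section{Theoretical Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}

For a law $P$ on $[-R,R]^2$, let $C(P)\in\RR^m$ be the vector of covariances on the scales $h_1,\dots,h_m$. For $z=(u,u',v,v')$, define
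\[
d(z)=\big((h_j(u)-h_j(u'))(h_j(v)-h_j(v'))\big)_{j\le m}.
\]
Then $C(P)=\frac12\E\,d(U,U',V,V')$ for independent pairs $(U,V),(U',V')\sim P$. So $C(P)$ lies in the span $\mathcal D$ of the vectors $d(z)$.

Choose a basis $d(z_1),\dots,d(z_k)$ of $\mathcal D$, and let $\rho$ be uniform on the finite set of coordinates of $z_1,\dots,z_k$. The signed measure $S_z=(\delta_u-\delta_{u'})\otimes(\delta_v-\delta_{v'})$ has zero marginals. For all small $\alpha\in\RR^k$, the measure $Q=\rho\otimes\rho+\sum_l\alpha_lS_{z_l}$ is thus a law with marginals $\rho$ and $C(Q)=\sum_l\alpha_ld(z_l)$. These vectors fill a neighborhood of $0$ in $\mathcal D$.

Multiply both outcomes of the given population by $\eta\in(0,1)$. The resulting law $P_\eta$, with marginals $\mu$ and $\nu$, still has parameters $(p^*,q^*)$. By continuity of the scales, $C(P_\eta)\to0$ as $\eta\to0$. Put $\gamma=\varepsilon/2$. For small $\eta$ we can choose $Q$ as above with $\gamma^2C(Q)=-(1-\gamma)^2C(P_\eta)$. Let
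\[
P=(1-\gamma)^2P_\eta+\gamma(1-\gamma)(\mu\otimes\rho+\rho\otimes\nu)+\gamma^2Q .
\]
Its marginals are $(1-\gamma)\mu+\gamma\rho$ and $(1-\gamma)\nu+\gamma\rho$. Subtracting their product from $P$ leaves $(1-\gamma)^2(P_\eta-\mu\otimes\nu)+\gamma^2(Q-\rho\otimes\rho)$, so $C(P)=0$. Finally, $P$ contains $P_\eta$ with weight $(1-\gamma)^2\ge1-\varepsilon$, and the product of its marginals contains $\mu\otimes\nu$ with the same weight. Hence $q$ and $p$ move by at most $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

Condition (c) implies (b) because $h(y)h(y')$ is symmetric, and (b) clearly implies (a).

Assume (a), and take an open rectangle $\Theta\times\mathcal C$ of parameters. For almost every $x$, the conditional covariance vanishes on a countable dense subset of the rectangle, and so on all of it by continuity. Fix such an $x$ and condition on it. Let $(S,\Pi)$ be the sum and product of $Y^{(0)},Y^{(1)}$, and let $(S',\Pi')$ be those of the reference pair. Zero covariance means
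\[
\E(\Pi+cS+c^2)^\theta=\E(\Pi'+cS'+c^2)^\theta,\qquad(\theta,c)\in\Theta\times\mathcal C.
\]
For fixed $c>R$, both bases lie in $[(c-R)^2,(c+R)^2]$. Both sides are therefore entire in $\theta$, and they agree at all nonnegative integers. It follows that $\E(\Pi+cS)^k=\E(\Pi'+cS')^k$ for all $k\ge0$ and $c\in\mathcal C$. Comparing coefficients of these polynomials in $c$ shows that $(S,\Pi)$ and $(S',\Pi')$ have the same mixed moments. They are bounded, so they have the same law. A sum and a product determine an unordered pair, which gives (c). \qed

\subsection{Proof of Proposition~\ref{prop:profile}}

Throughout, densities are extended by zero outside $[0,L]$, and
\[
Du(t)=u(t+1)-u(t)+u(t-1).
\]
We drop the subscript $L$ when it is fixed.

\paragraph{Existence and uniqueness} Let $Tu(t)=\int_0^LK(t,s)u(s)\,ds$ on $C[0,L]$. This operator is positive. It is also compact, since it maps bounded sets to uniformly Lipschitz bounded sets. We use the theorem of \citet{KR} in the following form. If a power of a compact positive operator on $C[0,L]$ maps every nonzero $u\ge0$ to a strictly positive function, then the operator has a nonnegative eigenfunction, unique up to a factor. This eigenfunction is strictly positive and has a positive eigenvalue.

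To check the hypothesis, let $u\ge0$ and $u(s)>0$ for some $s\in(0,L]$. By induction, $T^nu>0$ on $(s-n,s)\cap[0,L]$. With $m=\lceil L\rceil+1$, we get $T^nu>0$ on $[0,s)$ for all $n\ge m$. Since $L>1$, it follows that $T^nu(L)>0$ for all $n\ge m+1$. Applying the first step to $T^{m+1}u$ with $s=L$ shows that $T^{2m+1}u>0$ on all of $[0,L]$.

Let $f$ be the eigenfunction with integral one. The equation $Tf=\lambda f$ is \eqref{eq:delay}. Since $K(t,s)$ depends only on $s-t$, the function $g(t)=f(L-t)$ satisfies
\begin{equation}\label{eq:left}
\int_0^LK(s,t)g(s)\,ds=\lambda g(t),\qquad 0\le t\le L.
\end{equation}

\paragraph{Upper bounds on the eigenvalue} If $u>0$ and $Tu\le\mu u$, then integrating against $g$ and using \eqref{eq:left} gives $\lambda_L\le\mu$. Taking $u=f_{L'}$ with $L'>L$ gives $\lambda_L\le\lambda_{L'}$. Taking $u(t)=e^{wt}$ gives $\lambda_L\le\lambda_*$, because
\[
\Lambda(w):=\int_\RR K(0,z)e^{wz}\,dz=\frac{2\cosh w-1}{w},\qquad w>0 .
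\]

\paragraph{Limit of the eigenvalue} We use exponential tilting. Let $w$ minimize $\Lambda$. Then $K(0,z)e^{wz}/\lambda_*$ is a probability density with mean $\Lambda'(w)/\lambda_*=0$ and finite positive variance. Let $(S_j)$ be the random walk with these steps, and put $\chi(t)=e^{-wt}f_L(t)$. The eigenvalue equation reads $(\lambda_L/\lambda_*)\chi(t)=\E\chi(t+S_1)$ on $[0,L]$. Iterating,
\[
(\lambda_L/\lambda_*)^n\chi(t)=\E\big[\chi(t+S_n);\ t+S_j\in[0,L]\text{ for all }j\le n\big].
\]
By the central limit theorem, there is $\gamma>0$ such that both $\PP(0\le S_n\le\sqrt n)$ and $\PP(-\sqrt n\le S_n\le0)$ exceed $2\gamma$ for all large $n$. Fix such an $n$, and let $t$ minimize $\chi$ on $I=[L/2-\sqrt n,L/2+\sqrt n]$. Then $\PP(t+S_n\in I)\ge2\gamma$. For large $L$, the walk started at $t$ leaves $[0,L]$ within $n$ steps with probability at most $\gamma$. Hence $(\lambda_L/\lambda_*)^n\ge\gamma$ for large $L$. Letting $L\to\infty$ and then $n\to\infty$ gives $\lambda_L\to\lambda_*$. \qed

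\medskip
We also need the behavior of the family in $L$. Let $p_L=\PP(V+V'<L)$, where $V,V'$ are independent with distribution function $\varphi_L$. This is the parameter $p$ when $Y^{(1)}$ and $Y^{(0)}$ have densities $f_L$ and $g_L$.

\begin{lem}\label{lem:limits}
The map $L\mapsto p_L$ is continuous on $(1,\infty)$. As $L\to\infty$, we have $p_L\to0$ and $c_L\to0$. As $L\downarrow1$, we have $p_L\to1$ and $\lambda_L\to0$.
\end{lem}

\begin{proof}
Since $0\le D\varphi_L\le1$, the function $\varphi_L$ is $1/\lambda_L$-Lipschitz. Let $L_n\to L>1$. By monotonicity, $\lambda_{L_n}$ stays in a compact subset of $(0,\infty)$. By the Arzel\`a--Ascoli theorem, every subsequence of $(\lambda_{L_n},\varphi_{L_n})$ has a further subsequence that converges uniformly. The limit solves the integrated form of \eqref{eq:delay}, so it is $(\lambda_L,\varphi_L)$ by uniqueness. As $V+V'$ has a continuous law, $p_{L_n}\to p_L$.

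For $L>2$, integrate $\lambda_Lf_L(t)\ge\varphi_L(t-1)$ over $[L/2+1,L]$. This gives $\varphi_L(L/2)\le\lambda_*/(L/2-1)$. The limits at infinity follow from $c_L\le\varphi_L(L/2)$ and $p_L\le2\varphi_L(L/2)$.

Now let $\delta=L-1<1/2$. On $[0,L]$ we have $\lambda\varphi'\le1-\varphi+\varphi(\delta)\le1-\varphi+\delta/\lambda$. So $y=1-\varphi+\delta/\lambda$ satisfies $y'\ge-y/\lambda$ and $y(0)\ge1$. Hence $\delta/\lambda=y(L)\ge e^{-L/\lambda}$, which forces $\lambda_L\to0$ as $\delta\to0$. On $[\delta,L]$ we have $\lambda\varphi'\ge1-\varphi$. Thus $1-\varphi(1/2)\le e^{-(1/2-\delta)/\lambda}\to0$, and $p_L\ge\varphi(1/2)^2\to1$.
\end{proof}

\subsection{Proof of the Inequalities in Theorem~\ref{thm:main}}\label{sec:ineq}

The first step bounds the harm event by events whose probabilities are identified. The thresholds need not be in increasing order, which will matter below.

\begin{lem}\label{lem:chain}
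Let $(U,W)$ be quasi-independent, with $F(r)=\PP(U\le r)$ and $G(r)=\PP(W>r)$. Let $(r_i)_{i\in\mathbb Z}$ be real numbers such that $(F(r_i),G(r_i))$ equals $(0,1)$ for all sufficiently negative $i$ and $(1,0)$ for all sufficiently large $i$. Then
\[
\PP(U\le W)\le\sum_iF(r_i)\big[G(r_{i+1})-G(r_i)+G(r_{i-1})\big].
\]
\end{lem}

\begin{proof}
Let $I_i=(\min(r_i,r_{i+1}),\max(r_i,r_{i+1})]$. Almost surely there is a first index $j$ with $r_j\ge U$. If $U\le W$, then either $U\le r_j<W$ or both variables lie in $I_{j-1}$. Hence
\begin{equation}\label{eq:cover}
\one\{U\le W\}\le\sum_i\one\{U\le r_i<W\}+\sum_i\one\{U,W\in I_i\}.
\end{equation}
By \eqref{eq:qi}, $\PP(U,W\in E)=\PP(U\in E)\PP(W\in E)$ for every Borel set $E$. So
\begin{align*}
\PP(U\le r<W)&=F(r)-\PP(U,W\le r)=F(r)G(r),\\
\PP(U,W\in I_i)&=(F(r_{i+1})-F(r_i))(G(r_i)-G(r_{i+1})),
\end{align*}
where the second line holds for either order of $r_i$ and $r_{i+1}$. Take expectations in \eqref{eq:cover} and sum by parts.
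\end{proof}

Fix $L>1$. We prove $q\le\lambda p+c_L$ for a population without covariates. Applying this given $X$ and averaging proves it in general. Taking the infimum over $L$ then gives $q\le B(p)$, and exchanging the arms gives the lower bound in \eqref{eq:region}.

\paragraph{Step 1: Passing to ranks} Let $M=(P_0+P_1)/2$ and $\tau(y,\xi)=M((-\infty,y))+\xi M(\{y\})$. With fresh independent uniform variables $\xi_0,\xi_1$, put
\[
U=\tau(Y^{(1)},\xi_1),\qquad W=\tau(Y^{(0)},\xi_0).
\]
The same Markov kernel acts independently on each coordinate, so $(U,W)$ is quasi-independent. Define $F$ and $G$ as in Lemma~\ref{lem:chain}. The map $\tau$ sends $M\otimes\mathrm{Unif}[0,1]$ to $\mathrm{Unif}[0,1]$ \citep{Rus}, so
\begin{equation}\label{eq:pooled}
F(r)+1-G(r)=2r,\qquad0\le r\le1 .
\end{equation}
In particular, $F$ and $G$ are $2$-Lipschitz.

The map $\tau$ preserves weak order and treats tied outcomes symmetrically, so $q\le\PP(U\le W)$. For the reference pair, the two ranks are independent and continuous, so they are almost surely distinct. This gives $p=-\int_0^1F\,dG$.

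\paragraph{Step 2: Choosing the thresholds} Let $\psi(t)=\varphi(L-t)$, so that $\psi'=-g$. For $t\in[0,L]$ and $r\in[0,1]$, set
\[
\Gamma(t,r)=\frac{F(r)-\varphi(t)}{f(t)}-\frac{G(r)-\psi(t)}{g(t)} .
\]
By \eqref{eq:delay}, $f$ and $g$ are Lipschitz on $[0,L]$, and they are bounded away from zero there. So $\Gamma$ is Lipschitz in $t$, uniformly in $r$. By \eqref{eq:pooled}, it increases in $r$ at a rate of at least $2/\max f$. Also $\Gamma(t,0)\le0\le\Gamma(t,1)$.

There is thus a unique root $r(t)$, and it is Lipschitz in $t$. Since $\Gamma(0,0)=\Gamma(L,1)=0$, we have $r(0)=0$ and $r(L)=1$. Extend $r$ by these constants to $\RR$. Let $\eta(t)$ be the common value of the two fractions at $r=r(t)$, and let $\eta=0$ outside $[0,L]$. Then $\eta$ is Lipschitz on $\RR$, it vanishes at $0$ and $L$, and
\begin{equation}\label{eq:perturb}
\tilde F:=F\circ r=\varphi+\eta f,\qquad\tilde G:=G\circ r=\psi+\eta g .
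\end{equation}

Apply Lemma~\ref{lem:chain} with $r_i=r(\theta+i)$, and average over $\theta\in[0,1)$. This gives $q\le\int_\RR\tilde F\,D\tilde G\,dt$.

We also have $p=-\int_\RR\tilde F\tilde G'\,dt$, even if $r$ is not monotone. To see this, let $H(u)=\int_0^uF\,dG$. Then $|H(u')-H(u)-F(u)(G(u')-G(u))|\le4|u'-u|^2$. So the Lipschitz function $H\circ r$ has derivative $\tilde F\tilde G'$ almost everywhere, and its total increment is $H(1)=-p$. Therefore
\begin{equation}\label{eq:energy}
q-\lambda p\le\mathcal E(\tilde F,\tilde G),\qquad\mathcal E(u,v):=\int_\RR u\,(Dv+\lambda v')\,dt .
\end{equation}

\paragraph{Step 3: A sum of squares} The form $\mathcal E$ is bilinear, so \eqref{eq:perturb} splits it into four terms. On $(0,L)$ we have $D\varphi-\lambda\varphi'=0$ and $D\psi+\lambda\psi'=0$. Since $\eta f$ and $\eta g$ are Lipschitz and supported in $[0,L]$,
\[
\mathcal E(\eta f,\psi)=0,\qquad\mathcal E(\varphi,\eta g)=\int\eta g\,(D\varphi-\lambda\varphi')=0 .
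\]
The integrand of $\mathcal E(\varphi,\psi)$ vanishes for $t<L$ and equals $\psi(t-1)$ for $t>L$. Hence
\begin{equation}\label{eq:const}
\mathcal E(\varphi,\psi)=\int_{L-1}^L\psi=\int_0^1\varphi=c_L .
\end{equation}

The last term is handled as in the ground-state representation of a Schr\"odinger operator. Write $u_\pm(t)=u(t\pm1)$ and $m=fg_++gf_+\ge0$. Shifting the variable gives
\[
\int\eta f\,D(\eta g)=\int m\,\eta\,\eta_+-\int\eta^2fg .
\]
Almost everywhere on $(0,L)$ we have $\lambda f'=Df$ and $\lambda g'=-Dg$. Integrating by parts on $[0,L]$, where $\eta(0)=\eta(L)=0$,
\begin{align*}
\lambda\int\eta f\,(\eta g)'&=\frac\lambda2\int_0^L\eta^2(fg'-f'g)=-\frac12\int\eta^2(f\,Dg+g\,Df)\\
&=-\frac12\int m\,(\eta^2+\eta_+^2)+\int\eta^2fg .
\end{align*}
Adding the last two displays, we obtain
\[
\mathcal E(\tilde F,\tilde G)=c_L-\frac12\int_\RR m(t)\big(\eta(t+1)-\eta(t)\big)^2dt\le c_L .
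\]
With \eqref{eq:energy}, this proves $q\le\lambda p+c_L$. \qed

\paragraph{Proof of Remark~\ref{rem:robust}} Quasi-independence was used only to evaluate the expectation of \eqref{eq:cover}. Let $C(h)=\Cov[h(U),h(W)]$. For nondecreasing $h$ with values in $[0,1]$, the function $y\mapsto\E h(\tau(y,\xi))$ is of the same kind, so $|C(h)|\le\gamma$. Each threshold term thus changes by at most $\gamma$. The indicator of an interval is a difference $h_1-h_2$ of such functions, and
\[
C(h_1-h_2)=2C(h_1)+2C(h_2)-4C\big((h_1+h_2)/2\big)\le8\gamma .
\]
On average over $\theta$, at most $L$ thresholds and $L+1$ intervals are nontrivial. \qed

\subsection{Proof of Sharpness in Theorem~\ref{thm:main} and of Corollary~\ref{cor:const}}

Let $\pi(t,s)$ be the function in \eqref{eq:extremal}. Since $K(t,s)+K(s,t)=1$ almost everywhere,
\begin{equation}\label{eq:sym}
\pi(t,s)+\pi(s,t)=f(t)g(s)+g(t)f(s).
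\end{equation}
By \eqref{eq:left}, $\int K(t,s)g(s)\,ds=1-\lambda g(t)$. The first marginal of $\pi$ is therefore
\[
f(t)\big(1-\lambda g(t)\big)+g(t)\,\lambda f(t)=f(t).
\]
By \eqref{eq:sym}, the two marginals add up to $f+g$, so the second is $g$. Thus $\pi$ is a probability density, \eqref{eq:sym} is \eqref{eq:qi}, and $p=p_L$.

Take $(U,W)\sim\pi$ and $r_i=\theta+i$. If $U<W$, then $W-U<1$, and exactly one indicator on the right of \eqref{eq:cover} equals one. If $U>W$, then $U-W>1$, and none does. So \eqref{eq:cover} is an equality almost surely. Averaging over $\theta$ gives $q=\int\varphi\,D\psi$, while $p=-\int\varphi\psi'$. By \eqref{eq:const}, $q=\lambda_Lp+c_L\ge B(p)$. The reverse inequality was proved above, so $q=B(p)$.

By Lemma~\ref{lem:limits}, $p_L$ takes every value in $(0,1)$. Mixing $\pi$ with the product of its marginals preserves \eqref{eq:qi} and $p$, and yields every $q\in[p,B(p)]$. Doing the same for $1-p$ and exchanging the arms yields every $q\in[1-B(1-p),p]$. Lemma~\ref{lem:limits} also gives $B(0)=0$ and $B(1)\le1$. So for $p\in\{0,1\}$, \eqref{eq:region} forces $q=p$, which constant outcomes attain. This completes the proof of Theorem~\ref{thm:main}.

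For Corollary~\ref{cor:const}, the choice $L=2$ gives $|q-p|\le1/4$, with equality in Cases 2 and 3. Letting $L\to\infty$ gives $q\le\lambda_*p$. The populations \eqref{eq:extremal} have $q/p\ge\lambda_L\to\lambda_*$, so this constant is also optimal. \qed

\subsection{Proof of Theorem~\ref{thm:marg}}

\paragraph{The feasible set} Let $Z_{\min}\le Z_{\max}$ be the ordered reference pair. Let $\nu$ be the law of $(X,Z_{\min},Z_{\max})$ restricted to $Z_{\min}<Z_{\max}$. By Theorem~\ref{thm:char}, a candidate law of $(X,Y^{(0)},Y^{(1)})$ is specified by the probability $\kappa(x,l,u)\in[0,1]$ that $Y^{(1)}=l$, given that $X=x$ and the unordered pair is $\{l,u\}$ with $l<u$. For this law,
\[
q=\int\kappa\,d\nu+\tfrac12\PP(Z^{(0)}=Z^{(1)}).
\]

For a score $\sigma$, write $\nabla\sigma=\sigma(x,u)-\sigma(x,l)$. Then $\E\sigma(X,Y^{(1)})=\E\sigma(X,Z_{\max})-\int\kappa\nabla\sigma\,d\nu$. So $Y^{(1)}$ has the correct conditional law if and only if
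\begin{equation}\label{eq:constraint}
\int\kappa\nabla\sigma\,d\nu=\E[N_\sigma;Z^{(1)}<Z^{(0)}]\quad\text{for all scores }\sigma .
\end{equation}
In that case $Y^{(0)}$ also has the correct law, since the unordered pair fixes the sum of the two marginals. Drawing $A$ independently of the pair given $X$, with the observed propensity, reproduces the observed distribution.

The set $\{0\le\kappa\le1\}$ is convex and weak-$*$ compact in $L^\infty(\nu)$. The constraints \eqref{eq:constraint} are linear and weak-$*$ closed, and the reference pair satisfies them. Hence the identified set is a compact interval.

\paragraph{Duality} The function $\int\kappa(1-\nabla\sigma)\,d\nu+\E[N_\sigma;Z^{(1)}<Z^{(0)}]$ is affine and continuous in each of $\kappa$ and $\sigma$, where scores carry the supremum norm. Both domains are convex and the first is compact, so the maximum over $\kappa$ and the infimum over $\sigma$ may be exchanged \citep{Sion}. This gives
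\[
\max_{\kappa\text{ feasible}}\int\kappa\,d\nu=\inf_\sigma\Big\{\int(1-\nabla\sigma)_+\,d\nu+\E[N_\sigma;Z^{(1)}<Z^{(0)}]\Big\}.
\]
We apply standard randomized rounding, replacing $\sigma$ by $\lfloor\sigma+\theta\rfloor$ with $\theta$ uniform on $[0,1)$. Each difference of two values of $\sigma$ is rounded to an adjacent integer, and its mean is preserved. Both integrands are affine between consecutive integers, so the mean of the objective is unchanged. Integer-valued scores therefore suffice.

For such a score, write $N=N_\sigma$. The objective is the mean of a variable that equals
\begin{align*}
\max(N,1)&=N_++\one\{N=0\}+\one\{N<0\}&&\text{if }Z^{(1)}<Z^{(0)},\\
(1+N)_+&=N_++\one\{N=0\}+\one\{N>0\}&&\text{if }Z^{(1)}>Z^{(0)},
\end{align*}
and equals zero on ties, where $N=0$. So the objective is the expression in braces in \eqref{eq:dual} minus $\PP(Z^{(0)}=Z^{(1)})$. Adding back half of this probability proves \eqref{eq:dual}. Exchanging the arms gives $\underline q$.

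\paragraph{Monotone likelihood ratio} Ties now have probability zero. Shift $\sigma$ so that its values lie in $\{0,\dots,k\}$ with $k\ge1$. For $0\le i\le k+1$, put
\[
F_i=\PP(\sigma(X,Z^{(1)})<i\mid X),\qquad G_i=\PP(\sigma(X,Z^{(0)})\ge i\mid X).
\]
By conditional independence, $\E[N_+|X]+\PP(N=0|X)$ equals the bracket $J$ in \eqref{eq:thresholds}, evaluated at these numbers. For $1\le i\le k$,
\[
\frac{\partial J}{\partial F_i}=G_{i-1}-G_i+G_{i+1},\qquad\frac{\partial J}{\partial G_i}=F_{i+1}-F_i+F_{i-1}.
\]
Both are nonnegative when $(F_i)$ is nondecreasing and $(G_i)$ is nonincreasing.

Replace each set $\{y:\sigma(x,y)<i\}$ by the interval $[-R,t_i(x)]$ of the same $(P_0+P_1)$-measure. The thresholds are conditional quantiles, so they can be taken measurable and ordered. By the Neyman--Pearson lemma, the $P_1$-measure of the set does not increase, and so its $P_0$-measure does not decrease. Thus neither $F_i$ nor $G_i$ increases. Changing first all the $F_i$ and then all the $G_i$ shows that $J$ does not increase.

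The new sets correspond to the nondecreasing score $\#\{i:t_i(x)<y\}$, for which the third term in \eqref{eq:dual} is zero. The infimum may therefore be restricted to such scores, which is \eqref{eq:thresholds}. \qed

\end{document}
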